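# Linear Bandits with Delayed Conversions When Every User Has a Different Delay Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In online advertising, a purchase is reported late and a decision not to buy is never reported. Vernade et al. (2020) modelled this as a linear bandit with i.i.d. delays. They proved regret $\tilde O((d\sqrt T+md)/\tau)$, where $\tau$ is the probability that a delay fits within a window of length $m$.

We remove the i.i.d. assumption and lower both terms. An adaptive adversary may choose a new, hidden delay law in every round. If $\tau_t$ is the mass that the law of round $t$ puts on the window, our algorithm has regret
$$\tilde O\Big(d\sqrt{T/\tau}+\min\{m\sqrt d,\sqrt{mT}\}+\sum_t(1-\tau_t/\tau)_+\Big)$$
simultaneously for all $\tau\in(0,1]$. Each term is necessary.

The algorithm takes exponential time. Assuming local pseudorandom generators exist, no polynomial-time algorithm can match it: the best exponent of $T$ attainable in polynomial time is exactly $2/3$. Polynomial time suffices for $\sqrt T$ regret when the best conversion rate is bounded below.

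## 1 Introduction

A recommendation system learns from conversions that may arrive hours or weeks after the display that caused them. Until one arrives, a customer who is still deciding looks the same as a customer who has declined. Vernade et al. (2020) introduced a linear bandit model of this situation. Their algorithm, OTFLinUCB, waits $m$ rounds for each conversion and applies least squares to what it has seen. When all delays have the same law, censoring multiplies every mean reward by the same number. Least squares then estimates a multiple of the true parameter, which is enough to rank the actions.

Customers do not share a delay law, however. In the conversion model of Chapelle (2014), for example, the delay depends on the features of the display. Each observation is then multiplied by its own unknown factor, which may be correlated with the available actions. Least squares can converge to the wrong direction, and OTFLinUCB can have linear regret (Remark 1).

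**Contributions.** Our main result, Theorem 2, strengthens the main theorem of Vernade et al. in three ways.

- The delay laws may be arbitrary and chosen adaptively.
- The leading term falls from $d\sqrt T/\tau$ to $d\sqrt{T/\tau}$, without knowledge of $\tau$. They left this improvement open even for i.i.d. delays.
- The cost of the window falls from $md/\tau$ to $\min\{m\sqrt d,\sqrt{mT}\}$.

Section 3 constructs, in hindsight, an action that is either nearly optimal or underexplored. Section 4 gives an algorithm that learns to imitate these actions. Section 5 contains its analysis and a lower bound that matches up to logarithms. Section 6 shows that changing delay laws, which leave the minimax rate for given $m$ and $\tau$ unchanged, do have a computational cost.

## 2 Learning Setting under Changing Delay Laws

**Notation.** Let $d\ge2$, let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and write $x_+=\max\{x,0\}$. For a distribution $p$ with full support on a finite set $\mathcal A\subset\mathbb B$, define
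$$\bar a_p=\mathbb E_p[a],\qquad \Sigma_p=\mathbb E_p[aa^\top],\qquad \ell_p(a)=a^\top\Sigma_p^{-1}a .$$
Inverses and determinants are taken on the span of $\mathcal A$. By Cauchy–Schwarz, every linear function $h$ satisfies
$$h(a)^2\le \ell_p(a)\,\mathbb E_p[h^2]\qquad(a\in\mathcal A).\tag{1}$$
All optimizers below are selected measurably.

**Learning setting.** The learner knows the horizon $T$ and a window $m\in\{0,\dots,T-1\}$. The parameter $\theta\in\mathbb B$ is unknown. Round $t$ proceeds as follows.

1. The environment, knowing $\theta$ and the entire past, chooses a finite set $\mathcal A_t\subset\mathbb B$ with $\langle a,\theta\rangle\in[0,1]$ for all $a\in\mathcal A_t$. It also chooses a law $\mathcal D_t$ on $\{0,1,\dots\}\cup\{\infty\}$. Only $\mathcal A_t$ is shown.
2. The learner chooses a distribution $p_t$ on $\mathcal A_t$ and draws $A_t\sim p_t$.
3. Given everything so far, $X_t\sim\mathrm{Bernoulli}(\langle A_t,\theta\rangle)$ and $D_t\sim\mathcal D_t$ are drawn independently.
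4. The learner sees $X_i\mathbf 1\{D_i\le t-i\}$ for each $i\le t$.

Let $A_t^*$ maximize $\langle a,\theta\rangle$ over $\mathcal A_t$. The regret is
$$R(T,\theta)=\sum_{t=1}^T\langle A_t^*-A_t,\theta\rangle .$$
Put $\tau_t=\mathcal D_t(\{0,\dots,m\})$, and define the shortfall below level $\tau$ by
$$Q(\tau)=\sum_{t=1}^T(1-\tau_t/\tau)_+ .$$
This is at most the number of rounds with $\tau_t<\tau$. The model of Vernade et al. is the case in which $\mathcal D_t$ does not depend on $t$.

Write $\mathbb E_t$ for expectation given everything generated up to the choice of $p_t$, including hidden variables. The windowed reward $Y_t=X_t\mathbf 1\{D_t\le m\}$ is known at the end of round $t+m$, and
$$\mathbb E_t[Y_t\mid A_t]=\tau_t\langle A_t,\theta\rangle .$$
We abbreviate $\bar a_{p_t}$ and $\ell_{p_t}$ to $\bar a_t$ and $\ell_t$.

**Remark 1.** Take $\theta=(0.6,0.5)$ and delays in $\{0,\infty\}$. In the first third of the rounds, offer only $e_1$, with $\tau_t=1/2$. In the second third, offer only $e_2$, with $\tau_t=1$. In the last third, offer both, with $\tau_t=1$.

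Fix the inputs of OTFLinUCB and let $T\to\infty$. With probability tending to one, throughout the last third its first estimate is at most $0.45+o(1)$, its second is $0.5+o(1)$, and its bonuses are $o(1)$. Its regret is then $T/30$.

**Remark 2.** The delay law cannot also depend arbitrarily on the action drawn. An action with mean $1$ that loses half its reports is indistinguishable from one with mean $1/2$ that loses none.

## 3 Concentration under Unknown Censoring Rates

In this section the $p_t$ are arbitrary, adaptively chosen distributions with full support. We construct an action $\tilde A_t\in\mathcal A_t$, called the *advice* for round $t$. It depends on $p_t$ and on $Y_1,\dots,Y_{t-1}$, so it is available only in hindsight.

Fix $\delta\in(0,1)$ and set
$$L=d\log(3T)+\log(1/\delta),\qquad N=dT/L,\qquad \epsilon=1/T,\qquad \Gamma_s=\sqrt{Ns}/400 .$$
The candidate censoring levels are $\mathcal S=\{s\in\{1,\tfrac12,\tfrac14,\dots\}:\Gamma_s\ge d\}$. If $\mathcal S$ is empty, our regret bound is trivial and the learner may play arbitrarily. Otherwise, since $N\le T$, we have $\epsilon\le1/4$, $|\mathcal S|\le T$, and $s\ge\epsilon$ for all $s\in\mathcal S$.

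Let $\mathcal U$ be an $\epsilon$-net of $\mathbb B$ of size at most $(3T)^d$. A *hypothesis* is a pair $h=(u,s)\in\mathcal H=\mathcal U\times\mathcal S$.

**The estimator.** Let $\mathcal F_t\subset[0,1]^{\mathcal A_t}$ be the set of linear functions with values in $[0,1]$ on $\mathcal A_t$. To keep probabilities positive, flip $Y_t$ independently with probability $\epsilon$, and let $O_t$ be the pair formed by $A_t$ and the resulting bit. For $f\in\mathcal F_t$, put $f^\epsilon=\epsilon+(1-2\epsilon)f$ and
$$P_f(a,1)=p_t(a)f^\epsilon(a),\qquad P_f(a,0)=p_t(a)(1-f^\epsilon(a)).$$
The conditional law of $O_t$ is $P_{f_t^*}$, where $f_t^*=\tau_t\langle\cdot,\theta\rangle$. Denote the squared Hellinger distance by
$$H_t(f,g)=1-\sum_o\sqrt{P_f(o)P_g(o)} .$$

Hypothesis $(u,s)$ may explain round $t$ by any member of the compact convex set
$$\mathcal K_{t,u}=\{(g,\lambda)\in\mathcal F_t\times[0,1]:\ |g(a)-\lambda\langle a,u\rangle|\le\lambda\epsilon\ \text{ for all }a\in\mathcal A_t\},$$
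which always contains $(0,0)$. It pays a convex penalty for using a multiplier below $s$:
$$\Pi_s(\lambda)=\sqrt{s/N}\,(1-\lambda/s)_+ .$$

Start with weights $W_{1,h}=1$. Choose $f_t\in\mathcal F_t$ and all pairs $(g_{t,h},\lambda_{t,h})\in\mathcal K_{t,u}$ jointly to minimize
$$\sum_{h=(u,s)}W_{t,h}\big[2H_t(f_t,g_{t,h})+\Pi_s(\lambda_{t,h})\big].\tag{2}$$
With $F_t=\max f_t+\epsilon$, the advice and the weight update are
$$\tilde A_t\in\arg\max_{a\in\mathcal A_t}\Big\{\frac{f_t(a)}{F_t}+\frac{\ell_t(a)}{\sqrt{NF_t}}\Big\},\qquad
W_{t+1,h}=W_{t,h}\sqrt{\frac{P_{g_{t,h}}(O_t)}{P_{f_t}(O_t)}} .\tag{3}$$
The forecast $f_t$ and the weights adapt the robust estimator of Appel and Kosoy (2025). We add the penalized multiplier and the advice rule.

**Theorem 1.** *Let $\xi_{t,s}=\big(\langle A_t^*-\tilde A_t,\theta\rangle-\ell_t(\tilde A_t)/\Gamma_s\big)_+$. With probability at least $1-2\delta/3$, for all $s\in\mathcal S$,*
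$$\sum_{t=1}^T\xi_{t,s}\le1600\sqrt{dLT/s}+400\,Q(s)+4 .$$

The proof uses a deterministic lemma, which we need again in Section 6.

**Lemma 1.** *Let $f,g$ be nonnegative linear functions on $\mathcal A$, and let $\mathcal E=\mathbb E_p(f-g)^2$. For some $\epsilon_0\ge0$, put $F=\max f+\epsilon_0$ and $G=\max g+\epsilon_0$. Suppose that $f=F\phi$ with $0\le\phi\le1$, and that $\tilde a$ maximizes $\phi+\ell_p/\gamma$, where $\gamma>0$. Then at least one of the following holds:*

*(i) $0<G/2\le F\le2G$ and $\max g-g(\tilde a)\le2F\ell_p(\tilde a)/\gamma+\gamma\mathcal E/(2F)$;*

*(ii) $\max\{F,G\}^2\le4(\ell_p(\tilde a)+\gamma)\,\mathcal E$.*

*Proof.* Suppose $0<G/2\le F\le2G$. By (1), $|f-g|\le F\ell_p/\gamma+\gamma\mathcal E/(4F)$ pointwise. Since $\tilde a$ maximizes $f+F\ell_p/\gamma$,
$$\max g\le f(\tilde a)+\frac{F\ell_p(\tilde a)}\gamma+\frac{\gamma\mathcal E}{4F}\le g(\tilde a)+\frac{2F\ell_p(\tilde a)}\gamma+\frac{\gamma\mathcal E}{2F}.$$
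Otherwise, (1) gives $\max\{F,G\}\le2|F-G|\le2\sqrt{\mathcal E\max\ell_p}$. Since $0\le\phi\le1$, the choice of $\tilde a$ gives $\max\ell_p\le\ell_p(\tilde a)+\gamma$, and (ii) follows. ∎

*Proof of Theorem 1.* We first bound the cumulative Hellinger error, and then compare $\xi_{t,s}$ with it.

Write $\rho_{t,h}=W_{t+1,h}/W_{t,h}$ and $H_{t,h}=H_t(f_t,g_{t,h})$. The derivative of (2) as $f_t$ moves towards $f_t^*\in\mathcal F_t$ is nonnegative. Since $P_f$ is positive and affine in $f$, this says
$$\sum_hW_{t,h}\big(1-H_{t,h}-\mathbb E_t\rho_{t,h}\big)\ge0 .$$
Hence $\sum_hW_{t,h}$ is a nonnegative supermartingale starting at $|\mathcal H|$.

Fix $u\in\mathcal U$ with $\|u-\theta\|\le\epsilon$, and let $h=(u,s)$. Then $(f_t^*,\tau_t)\in\mathcal K_{t,u}$. Moving $(g_{t,h},\lambda_{t,h})$ towards this point and using the convexity of $\Pi_s$ gives
$$\mathbb E_t[1/\rho_{t,h}]\le1-H_{t,h}-\Pi_s(\lambda_{t,h})+\Pi_s(\tau_t).$$
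Since $1-x\le e^{-x}$, the process
$$W_{t+1,h}^{-1}\exp\sum_{i\le t}\big(H_{i,h}+\Pi_s(\lambda_{i,h})-\Pi_s(\tau_i)\big)$$
is a nonnegative supermartingale starting at $1$.

By Markov's inequality and a union bound, with probability at least $1-2\delta/3$, the total weight and all $|\mathcal S|$ of these processes end at most $3|\mathcal H|/\delta$. Moreover $\log(3|\mathcal H|/\delta)\le2L$. On this event, for every $s$,
$$\sum_t\big(H_{t,h}+\Pi_s(\lambda_{t,h})\big)\le4L+\sqrt{s/N}\,Q(s).\tag{4}$$

Now fix $t$ and drop the subscripts $t,h$. Put
$$G=\max g+\epsilon,\qquad M=\max\{F,G\},\qquad J=\ell(\tilde A)/\sqrt N+\sqrt N\,H .$$
Since $f^\epsilon,g^\epsilon\le M$ and $\epsilon\le1/4$,
$$2H\ge\mathbb E_p\big(\sqrt{f^\epsilon}-\sqrt{g^\epsilon}\big)^2\ge\frac{\mathbb E_p(f-g)^2}{16M}.$$
Apply Lemma 1 with $\epsilon_0=\epsilon$, $\gamma=\sqrt{NF}$ and $\mathcal E\le32MH$.

- In case (i), $M\le2F$, so $\max g-g(\tilde A)\le32\sqrt F\,J\le46\sqrt G\,J$.
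- In case (ii), $M\le128\big(\ell(\tilde A)+\sqrt{NM}\big)H\le32J^2+128J\sqrt M$. Hence $\sqrt M\le129J$, and $\max g-g(\tilde A)\le G\le129\sqrt G\,J$.

Thus $\max g-g(\tilde A)\le129\sqrt G\,J$ in both cases.

Suppose that $\lambda\ge s/2$. We have $|g-\lambda\langle\cdot,\theta\rangle|\le2\lambda\epsilon$ and $\epsilon\le s\le2\lambda$, so $G\le4\lambda$. Therefore
$$\langle A^*-\tilde A,\theta\rangle\le\frac{129\sqrt G\,J}\lambda+4\epsilon\le\frac{400J}{\sqrt s}+4\epsilon=\frac{\ell(\tilde A)}{\Gamma_s}+400\sqrt{N/s}\,H+4\epsilon .$$
If instead $\lambda<s/2$, then $\langle A^*-\tilde A,\theta\rangle\le1\le2\sqrt{N/s}\,\Pi_s(\lambda)$. So in every round
$$\xi_{t,s}\le400\sqrt{N/s}\,\big(H_{t,h}+\Pi_s(\lambda_{t,h})\big)+4\epsilon .$$
Sum over $t$, apply (4), and use $L\sqrt N=\sqrt{dLT}$. ∎

## 4 Algorithm

Theorem 1 says that the advice is nearly optimal unless $\ell_t(\tilde A_t)$ is large, which means that $p_t$ explored it too little. The learner should therefore match the reward of the advice while keeping $\ell_t(\tilde A_t)$ small. Two tools reduce this task to online linear optimization.

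**Exploration.** The first is the log-determinant barrier (Foster et al., 2020). We include a constructive proof of the form we need.

**Lemma 2.** *For any finite $\mathcal A\subset\mathbb B$ and $w\in\mathbb R^d$, there is a distribution $p$ with full support such that*
$$\langle a-\bar a_p,w\rangle+\ell_p(a)\le2d\qquad(a\in\mathcal A).\tag{5}$$
*It can be found with a number of arithmetic operations polynomial in $d$, $|\mathcal A|$ and $\|w\|$.*

*Proof.* Let $\Psi(p)=\langle\bar a_p,w\rangle+\log\det\Sigma_p$, $U=2\|w\|+2d$ and $\beta=d/(4U^2)$. Start from the uniform distribution. While some $a$ violates (5), replace $p$ by $(1-\beta)p+\beta\delta_a$.

For such an $a$, the number $\ell'=\min\{\ell_p(a),U\}$ satisfies $\langle a-\bar a_p,w\rangle+\ell'\ge2d$. By the matrix determinant lemma, the step increases $\Psi$ by at least
$$\beta\langle a-\bar a_p,w\rangle+d\log(1-\beta)+\log(1+\beta\ell')\ge\beta d-\beta^2(d+U^2)\ge\beta d/2 .$$
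Since $\Sigma_p\preceq|\mathcal A|\Sigma_{\rm uniform}$, the total increase is at most $2\|w\|+d\log|\mathcal A|$. This bounds the number of steps. ∎

**Base learners.** The second tool is Theorem 2 of Sakaue (2026). For each $\varepsilon\in(0,1]$, it gives a deterministic online algorithm that chooses $x_j\in\mathbb B$ before seeing an arbitrary $g_j\in\mathbb B$. For every horizon and every $x\in\mathbb B$, the algorithm guarantees
$$2\sum_j\langle g_j,x_j-x\rangle-\varepsilon\sum_j|\langle g_j,x_j-x\rangle|\le20\lceil\sqrt d\rceil/\varepsilon .$$

Let $n=\lceil T/(m+1)\rceil$. A *base learner* receives at most $n$ vectors $v_j$ of norm at most $3$ and chooses $x_j\in\mathbb B$ before each one. Writing $r_j=\langle v_j,\theta-x_j\rangle$, it guarantees
$$\sum_j\big(r_j-|r_j|/11\big)\le330\sqrt{\min\{d,n\}} .\tag{6}$$
For $n>d$, use Sakaue's algorithm with $g_j=-v_j/3$ and $\varepsilon=2/11$. For $n\le d$, use projected gradient ascent, for which $\sum_jr_j\le3\sqrt n$. Appendix C proves (6) directly, with an extra logarithm.

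> **Algorithm 1: HindsightLin**
>
> **Input:** $T$, $m$, $\delta$.
>
> Create $m+1$ *copies*. Each copy holds, for every $s=2^{-i}\in\mathcal S$, a base learner and a weight initialized to $1/((i+1)(i+2))$.
>
> **In round $t$:**
> 1. Read the predictions $x_{t,s}$ and the weights $\omega_{t,s}$ of copy $t\bmod(m+1)$.
> 2. Set $w_t=\big(\sum_s\omega_{t,s}x_{t,s}\big)\big/\big(\sum_s\omega_{t,s}/\Gamma_s\big)$.
> 3. Find $p_t$ satisfying (5) for $\mathcal A_t$ and $w_t$, and play $A_t\sim p_t$.
>
> **At the end of round $t+m$:**
>
> 4. Compute $\tilde A_t$ and update the estimator by (2) and (3).
> 5. For each $s$, define $z_{t,s}(x)=\langle\tilde A_t-\bar a_t,x\rangle+(\ell_t(\tilde A_t)-2d)/\Gamma_s$ and $y_{t,s}=z_{t,s}(x_{t,s})$.
> 6. In copy $t\bmod(m+1)$, multiply weight $s$ by $1+y_{t,s}/16$, and give base learner $s$ the vector $\alpha(y_{t,s})(\tilde A_t-\bar a_t)$. Here $\alpha(y)=11/8$ for $y<0$, $\alpha(y)=5/8$ for $0\le y\le4$, and $\alpha(y)=0$ for $y>4$.

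Each copy is updated before its next use. Since $\Gamma_s\ge d$, we have $y_{t,s}\ge-4$, so the weights stay positive. All copies share one estimator, which is why the statistical error is not multiplied by the number of copies.

**Computation and space.** Problem (2) is convex, but it has one block of variables for each point of the net. Time and memory are therefore exponential in $d$. Section 6 addresses this cost.

## 5 Regret Analysis

Write $K_m=\min\{(m+1)\sqrt d,\ \sqrt{(m+1)T}\}$, and recall that $L=d\log(3T)+\log(1/\delta)$.

**Theorem 2.** *There is a universal constant $C$ such that the following holds in every environment. With probability at least $1-\delta$, simultaneously for all $\tau\in(0,1]$, the regret of HindsightLin satisfies*
$$R(T,\theta)\le C\left(\sqrt{\frac{dLT}\tau}+K_m+(m+1)\log\log\frac8\tau+Q(\tau)\right).$$

*Proof.* Assume the event of Theorem 1. Given $\tau$, let $s=2^{-i}\in(\tau/2,\tau]$. If $s\notin\mathcal S$, then $\sqrt{dLT/s}=dT/(400\Gamma_s)>T/400$, and the claim follows from $R(T,\theta)\le T$. So suppose $s\in\mathcal S$. For the analysis, carry out steps 4–6 for the last $m$ rounds as well.

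By the definition of $w_t$ and by (5),
$$\sum_{s'}\omega_{t,s'}y_{t,s'}=\Big(\sum_{s'}\frac{\omega_{t,s'}}{\Gamma_{s'}}\Big)\big(\langle\tilde A_t-\bar a_t,w_t\rangle+\ell_t(\tilde A_t)-2d\big)\le0 .$$
The total weight of a copy thus never increases, and it starts below $1$. Over the rounds of any one copy,
$$\sum_t\log(1+y_{t,s}/16)\le2\log(i+2).\tag{7}$$

Let $\psi(z)=\min\{z-|z|/2,\,1\}$. We claim that for all $y\ge-4$ and $z\in\mathbb R$, with $r=\alpha(y)(z-y)$,
$$\psi(z)\le16\log(1+y/16)+r-|r|/11 .\tag{8}$$
If $y>4$, then $r=0$ and the right side exceeds $1$. If $|y|\le4$, then
$$16\log(1+y/16)\ge y-|y|/4=\alpha(y)y+|y|/8,\qquad \psi(z)\le\alpha(y)z-|z|/8 .$$
Subtracting, and using $(|z|+|y|)/8\ge|z-y|/8\ge|r|/11$, proves (8).

Apply (8) with $y=y_{t,s}$ and $z=z_{t,s}(\theta)$. Then $r$ is exactly the quantity $r_j$ of the corresponding base learner. Sum within each copy using (6) and (7), and then sum over the copies:
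$$\sum_{t=1}^T\psi(z_{t,s}(\theta))\le(m+1)\big(330\sqrt{\min\{d,n\}}+32\log(i+2)\big).\tag{9}$$

Let $\bar r_t=\langle A_t^*-\bar a_t,\theta\rangle\in[0,1]$. The definition of $\xi_{t,s}$ gives $z_{t,s}(\theta)\ge\bar r_t-\xi_{t,s}-2d/\Gamma_s$. The function $\psi$ is nondecreasing and $3/2$-Lipschitz, and $\psi(\bar r_t)=\bar r_t/2$. Hence
$$\sum_t\bar r_t\le2\sum_t\psi(z_{t,s}(\theta))+3\sum_t\xi_{t,s}+\frac{6dT}{\Gamma_s}.$$
We bound the three terms in turn.

- The first is controlled by (9), where $n\le2T/(m+1)$ and $i+2\le\log_2(8/\tau)$.
- The second is controlled by Theorem 1, where $Q(s)\le Q(\tau)$.
- The third equals $2400\sqrt{dLT/s}$.

Finally, by the Azuma–Hoeffding inequality, $R(T,\theta)\le\sum_t\bar r_t+\sqrt{2T\log(3/\delta)}$ with probability at least $1-\delta/3$. ∎

**Remark 3.** For i.i.d. delays, take $\tau=\mathbb P(D_1\le m)$, so that $Q(\tau)=0$. Theorem 2 gives $\tilde O(d\sqrt{T/\tau}+m\sqrt d)$ in place of $\tilde O((d\sqrt T+md)/\tau)$.

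For an arbitrary fixed sequence of delays, take $\tau=1$. The bound becomes
$$\tilde O(d\sqrt T)+O\big(K_m+\#\{t:D_t>m\}\big),$$
although the learner is never told which rounds were censored.

**Lower bound.** The next result shows that Theorem 2 is optimal up to logarithmic factors, jointly in all its parameters. The proof uses standard testing arguments and is in Appendix A.

**Theorem 3.** *There is a universal $c>0$ with the following property. For all $d\ge2$, $0\le m<T$, $\tau\in(0,1]$, $q\in\{0,\dots,T\}$ and every learner, some environment with $Q(\tau)\le q$ forces*
$$\mathbb E R(T,\theta)\ge c\min\big\{T,\ d\sqrt{T/\tau}+K_m+q\big\}.$$
*For $q=0$, the delays can be taken i.i.d.*

## 6 Polynomial-Time Learning

We now give an efficient variant with one parameter $\gamma>0$. It replaces the estimator by an online Newton step (Hazan et al., 2007), applied to a residual that is insensitive to the censoring rate.

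> **Algorithm 2: HindsightNewton**
>
> Keep $m+1$ copies of projected gradient ascent on $\mathbb B$. Set $V_0=I$ and $v_0'=0$.
>
> **In round $t$:** let $x_t$ be the prediction of copy $t\bmod(m+1)$. Find $p_t$ satisfying (5) with $w=\gamma x_t/4$, and play $A_t\sim p_t$.
>
> **At the end of round $t+m$:**
> 1. Let $v_t$ be the projection of $v_{t-1}'$, in the norm $\|\cdot\|_{V_{t-1}}$, onto $\{v:\langle a,v\rangle\ge0\text{ for all }a\in\mathcal A_t\}$.
> 2. Set $\phi_t=\langle\cdot,v_t\rangle/\max_{a\in\mathcal A_t}\langle a,v_t\rangle$ and $b_t=\mathbb E_{p_t}[a\,\phi_t(a)]/\mathbb E_{p_t}[\phi_t^2]$. If the maximum is zero, set both to zero.
> 3. Let $\tilde A_t$ maximize $\phi_t+\ell_t/\gamma$. Give the vector $\tilde A_t-\bar a_t$ to copy $t\bmod(m+1)$.
> 4. Set $q_t=Y_t(A_t-\phi_t(A_t)b_t)$, $V_t=V_{t-1}+q_tq_t^\top$ and $v_t'=v_t+V_t^{-1}q_t$.

For $\gamma$ polynomial in $d$ and $T$, a round needs polynomially many arithmetic operations and one convex quadratic program.

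**Theorem 4.** *Suppose that $\tau_t\ge\tau$ in every round, and let $\Lambda=1+d\log(1+T/d)$. HindsightNewton satisfies*
$$\mathbb ER(T,\theta)\le\frac{8dT}\gamma+3\sqrt{(m+1)T}+\sqrt{\frac{8\gamma\Lambda T}\tau}.$$
*If also $\langle A_t^*,\theta\rangle\ge\kappa>0$ in every round, the last term may be replaced by $8\gamma\Lambda/(\kappa\tau)$.*

With $\gamma=(dT\tau)^{1/3}$, the first bound is $\tilde O\big((dT)^{2/3}\tau^{-1/3}+\sqrt{mT}\big)$. With $\gamma=\sqrt{\kappa\tau T}$, the second is $\tilde O\big(d\sqrt{T/(\kappa\tau)}+\sqrt{mT}\big)$. These two tunings use $\tau$, and the second also uses $\kappa$.

*Proof.* Let $g=\langle\cdot,\theta\rangle$ and $f_t=\langle b_t,\theta\rangle\phi_t$. Then $f_t$ is the $L^2(p_t)$ projection of $g$ onto the span of $\phi_t$, and $\max f_t=\langle b_t,\theta\rangle\ge0$. Put $\mathcal E_t=\mathbb E_{p_t}(g-f_t)^2$.

By construction, $\langle q_t,v_t\rangle=0$ and $\langle q_t,\theta\rangle=Y_t\,(g-f_t)(A_t)$. Hence
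$$\mathbb E_t\langle q_t,\theta\rangle=\tau_t\mathbb E_{p_t}[g(g-f_t)]=\tau_t\mathcal E_t,\qquad \mathbb E_t\langle q_t,\theta\rangle^2\le\tau_t\mathcal E_t .$$
Also $\mathbb E_t\|q_t\|^2\le1$, because each coordinate of $a-\phi_t(a)b_t$ is the residual of a projection in $L^2(p_t)$.

The cone in step 1 contains $\theta$, so
$$\|v_t'-\theta\|_{V_t}^2\le\|v_{t-1}'-\theta\|_{V_{t-1}}^2+\langle q_t,\theta\rangle^2-2\langle q_t,\theta\rangle+\|q_t\|_{V_t^{-1}}^2 .$$
The last term is at most $\log(\det V_t/\det V_{t-1})$. Summing, taking expectations and applying Jensen's inequality gives
$$\mathbb E\sum_t\tau_t\mathcal E_t\le1+\mathbb E\log\det V_T\le\Lambda .\tag{10}$$

Let $G_t=\langle A_t^*,\theta\rangle\le1$ and $\xi_t=\min\{G_t,\,8\gamma\mathcal E_t/G_t\}$, with $\xi_t=0$ if $G_t=0$. We claim that
$$\langle A_t^*-\tilde A_t,\theta\rangle\le4\ell_t(\tilde A_t)/\gamma+\xi_t .$$
The left side is at most $G_t\le1$, so we may assume $G_t>0$ and $\ell_t(\tilde A_t)\le\gamma$. Apply Lemma 1 with $\epsilon_0=0$. Case (i) bounds the left side by $4\ell_t(\tilde A_t)/\gamma+\gamma\mathcal E_t/G_t$. Case (ii) gives $G_t\le8\gamma\mathcal E_t/G_t$. The claim follows in both cases.

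Combining the claim with (5),
$$\langle A_t^*-\bar a_t,\theta\rangle\le\langle\tilde A_t-\bar a_t,\theta-x_t\rangle+8d/\gamma+\xi_t .$$
By the gradient ascent bound, the first terms sum to at most $2(m+1)\sqrt n\le3\sqrt{(m+1)T}$. For the first statement, use $\xi_t\le\sqrt{8\gamma\mathcal E_t}$, Cauchy–Schwarz and (10). For the second, use $\xi_t\le8\gamma\mathcal E_t/\kappa$ and (10). ∎

**A computational lower bound.** With i.i.d. delays, OTFLinUCB attains $\sqrt T$ regret in polynomial time. With changing laws, the exponent $2/3$ cannot be improved, under the following assumption on Goldreich's generator.

**Assumption 1** (Daniely and Vardi, 2021). *For every constant $c>1$ there are an integer $r$ and a predicate $\mathsf P:\{0,1\}^r\to\{0,1\}$ with the following property. Let $S_1,\dots,S_{n^c}$ be independent uniform ordered $r$-tuples of distinct elements of $[n]$, and let $\sigma$ be uniform in $\{0,1\}^n$. No probabilistic polynomial-time algorithm distinguishes $(S_t,\mathsf P(\sigma_{S_t}))_t$ from $(S_t,y_t)_t$, where the $y_t$ are independent fair bits, with advantage above $1/3$.*

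**Theorem 5.** *Suppose Assumption 1 holds. Fix constants $q,\eta>0$ and any function $C(\cdot)$. No polynomial-time learner, even one that is told $\tau$, guarantees*
$$\mathbb ER(T,\theta)\le C(\tau)\,d^{\,q}\,T^{2/3-\eta}$$
*for all $d,T,\tau$ and all environments with $m=0$, two actions per round, and $\tau_t\ge\tau$.*

The proof is in Appendix B. In the hard instances the contexts are i.i.d., and the delay law is a fixed function of the context.

## 7 Related Work

Delayed conversions entered the bandit literature with Vernade et al. (2017), who assumed a known delay law. The closest work to ours is Vernade et al. (2020), from which we take the linear model and the window. Their lower bound of order $\sqrt{KT/\tau}$ for $K$ arms suggested the dependence on $\tau$ proved here. Manegueu et al. (2020) allow arm-dependent laws under a tail condition, and Guinet et al. (2022) analyze optimistic algorithms under censoring.

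When zero rewards are reported too, the learner can tell which data are missing. For generalized linear bandits with changing action sets, this case is studied by Zhou et al. (2019) and by Howson et al. (2023), whose additive delay cost is of order $d^{3/2}\mathbb E[D]$. Lancewicki et al. (2021) obtain bounds in terms of delay quantiles for finitely many arms. For linear bandits with a fixed set of arms, Schlisselberg et al. (2026) show that loss-independent delay has a dimension-free additive cost. The second construction in Appendix A shows that changing action sets make a factor $\sqrt d$ unavoidable. Paying a constant for each excessive delay is familiar from the skipping technique of Thune et al. (2019), where such delays are observable.

Our factor $\tau_t$ is a confounder that does not depend on the action. Krishnamurthy et al. (2018) treat additive confounders of this kind. Lykouris et al. (2020) treat multiplicative ones for finitely many arms, with regret measured in the scaled rewards. Converting a scaled guarantee to our regret loses a factor $1/\min_t\tau_t$.

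Several of our tools are borrowed. The estimator builds on Appel and Kosoy (2025) and on the Hellinger tests of Le Cam and Birgé. Scaling exploration by the best predicted value follows Foster and Krishnamurthy (2021). Learning from a better action revealed afterwards is the theme of coactive learning (Shivaswamy and Joachims, 2012) and of online inverse optimization (Gupta et al., 2026; Sakaue, 2026). Sakaue also rescales the inputs of base learners to cancel a mixing error, as our step 6 does. The weights use the Prod update (Cesa-Bianchi et al., 2007) with an average tilted as in MetaGrad (van Erven and Koolen, 2016). Interleaved copies are due to Weinberger and Ordentlich (2002). Theorem 5 follows the general method of Daniely and Vardi (2021), in which a learner is turned into a predictor of pseudorandom bits.

## 8 Discussion

For a given window and censoring level, the minimax regret is the same, up to logarithms, whether the delay law is fixed or chosen adversarially. Under Assumption 1, the two models nevertheless differ for polynomial-time learners. Three questions remain.

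**Choosing the window.** Like OTFLinUCB, our algorithms take $m$ as an input. Theorem 2 adapts to every $\tau$ for that window, but does not compete with the best window. Likewise, Theorem 3 concerns the worst environment with given parameters, and does not show optimality for each individual delay law.

**Sharper efficient bounds.** Theorems 4 and 5 determine the exponent of $T$. They leave open the best polynomial-time dependence on $d$ and $\tau$.

**Other links.** With an exponential link, the factor $\tau_t$ becomes an additive intercept. It would be useful to know which links give rise to a computational gap.

## Appendix A: Proof of Theorem 3

We give one construction for each term. The largest of the three bounds proves the theorem.

**Censoring.** Let $k=d-1$ and $\Delta=\min\{1/4,\ k/(7\sqrt{\tau T})\}$. Each delay is $0$ with probability $\tau$ and $T$ otherwise. The actions are $(1/\sqrt2,\ x/\sqrt{2k})$ for $x\in\{\pm1\}^k$. Draw $\sigma$ uniformly from $\{\pm1\}^k$ and set $\theta=(1/\sqrt2,\ \Delta\sqrt{2/k}\,\sigma)\in\mathbb B$.

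The mean rewards are $1/2+\Delta\langle x,\sigma\rangle/k\in[1/4,3/4]$. Flipping one sign of $\sigma$ changes each of them by $2\Delta/k$. We bound relative entropy by the $\chi^2$ divergence in each round. The relative entropy between the two laws of the learner's observations is then at most
$$T\cdot\frac{(2\tau\Delta/k)^2}{3\tau/16}<\frac12 .$$
By Pinsker's inequality, in each round each coordinate of the chosen $x$ disagrees with $\sigma$ with probability at least $1/4$. A disagreement costs $2\Delta/k$, so the expected regret is at least $T\Delta/2$.

**The window.** Let every delay equal $m$, and let $k=\min\{d-1,\lfloor T/(m+1)\rfloor\}$. Set $\theta=(1/\sqrt2,\ \sigma/\sqrt{2k},\ 0,\dots,0)$, with $\sigma$ uniform in $\{\pm1\}^k$. Run $k$ phases of $m+1$ rounds, offering $(e_1\pm e_{i+1})/\sqrt2$ in phase $i$. Afterwards, offer only the zero action.

Every decision in phase $i$ is independent of $\sigma_i$, and the gap between the two actions is $1/\sqrt k$. The expected regret is $(m+1)\sqrt k/2$, which is at least a constant times $K_m$.

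**The shortfall.** Offer $\{e_1,e_2\}$ in every round, with $\theta$ uniform on this set. Let the first $q$ delays be infinite and the others zero. Then $Q(\tau)=q$, and the expected regret is at least $q/2$. ∎

## Appendix B: Proof of Theorem 5

Suppose such a learner exists. Choose an integer $j$ with $3j\eta>2q+1$, and put $T=n^{3j}$ and $\Delta=T^{-1/3}$. Take $r$ and $\mathsf P$ from Assumption 1 with $c=3j$. The predicate is necessarily nonconstant. Asymptotic notation refers to $n\to\infty$, and its constants may depend on $\mathsf P$.

**A gadget.** Let $k=4r$, and fix $\pi\in\{0,1\}^k$ with $2r$ zeros and $2r$ ones. For a uniform ordered $r$-tuple $I$ of distinct elements of $[k]$, define
$$\mu(u)=\mathbb P\big(\mathsf P(u_I)\ne\mathsf P(\pi_I)\big),\qquad Z=\{u\in\{0,1\}^k:\mu(u)=0\}.$$
We claim that $Z$ is either $\{\pi\}$ or $\{\pi,\bar\pi\}$, where $\bar\pi$ is the complement of $\pi$.

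Clearly $\pi\in Z$. Let $u\in Z$. Among the positions where $\pi=0$, select $r$ on which $u$ takes a common value $\beta_0$. Among those where $\pi=1$, select $r$ on which $u$ takes a common value $\beta_1$. Every $w\in\{0,1\}^r$ equals $\pi_I$ for some $I$ made of selected positions.

If $\beta_0=\beta_1$, this would make $\mathsf P$ constant. Hence $u=\pi\oplus\beta_0$ on the selected positions, where $\beta_0$ is added to every coordinate. It follows that $\mathsf P(w\oplus\beta_0)=\mathsf P(w)$ for all $w$.

Suppose that $u_l\ne\pi_l\oplus\beta_0$ at some other position $l$. Choose $w$ and $i$ with $\mathsf P(w)\ne\mathsf P(w\oplus e_i)$. By exchanging these two points if needed, we may assume $w_i=\pi_l$. Take $I_i=l$, and choose the other entries of $I$ among the selected positions so that $\pi_I=w$. Then
$$\mathsf P(u_I)=\mathsf P(w\oplus e_i\oplus\beta_0)=\mathsf P(w\oplus e_i)\ne\mathsf P(\pi_I),$$
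contradicting $u\in Z$. So $u=\pi\oplus\beta_0$, which proves the claim.

Let $h(u)$ be the Hamming distance from $u$ to $\pi$. Set $\chi(u)=h(u)/k$ if $Z=\{\pi\}$, and $\chi(u)=h(u)(k-h(u))/k^2$ otherwise. Then $\chi$ is a polynomial of degree at most two. It vanishes on $Z$ and lies in $[k^{-2},1]$ elsewhere.

**The environment for a seed $\sigma\in\{0,1\}^n$.** Let $d=1+n+\binom n2\le n^2$. Let $\theta\in\mathbb B$ list the multilinear monomials of degree at most two in $\sigma$, each divided by $n$. Let $e_0$ be the basis vector of the constant monomial.

In round $t$, draw a uniform ordered $k$-tuple $V_t$ of distinct elements of $[n]$, and put $u_t=\sigma_{V_t}$. Let $x_t$ be the coefficient vector of the multilinear polynomial $\sigma\mapsto\chi(\sigma_{V_t})$. It can be computed from $V_t$, and its norm is at most an integer constant $B\ge1$. Offer
$$a_t=\frac{x_t}{2B},\qquad b_t=\frac{x_t/2+\Delta e_0}{2B}.$$
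With $\nu=1/(2Bn)$, their mean rewards are $\nu\chi(u_t)$ and $\nu(\chi(u_t)/2+\Delta)$. For large $n$:

- if $u_t\in Z$, then $b_t$ is optimal, with gap $\nu\Delta$;
- if $u_t\notin Z$, then $a_t$ is optimal, with gap at least $\nu/(4k^2)\ge\nu\Delta$.

The delay is $0$ with probability $\tau_t$ and infinite otherwise. Here $\tau_t=k^{-2}$ if $u_t\in Z$, and $\tau_t=\mu(u_t)/(k^2\chi(u_t))$ if not. These values lie in $[\tau,1]$ for a constant $\tau>0$. The probabilities of observing a conversion are
$$\frac{\nu\mu(u_t)}{k^2}\ \text{ for }a_t,\qquad \frac{\nu\mu(u_t)}{2k^2}+\nu\Delta\tau_t\ \text{ for }b_t.\tag{11}$$

The learner's expected regret is at most $\bar R=C(\tau)n^{2q}T^{2/3-\eta}$. By the choice of $j$, $\Delta^2\bar R=o(1/n)$. The expected number of suboptimal plays is therefore at most $\bar R/(\nu\Delta)=o(T)$. The expected number of rounds with $u_t\notin Z$ and $A_t=b_t$ is $O(\bar R/\nu)$.

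**Simulation.** A distinguisher receives $(S_t,y_t)_{t\le T}$. For each $t$ it draws a uniform $I_t$, places $S_t$ in positions $I_t$ of $V_t$, and fills the other positions with uniform distinct unused elements of $[n]$. Then $V_t$ and $I_t$ are uniform and independent. It sets $\zeta_t=y_t\oplus\mathsf P(\pi_{I_t})$ and offers $a_t,b_t$ to the learner.

It reports a conversion with probability $\nu\zeta_t/k^2$ after $a_t$, and $\nu(\zeta_t/2+\Delta)/k^2$ after $b_t$. It answers "pseudorandom" if
$$U=\sum_t\mathbf 1\{A_t=b_t\}(1-2\zeta_t)\ge2^{-k-1}T .$$
All numbers involved are rational with $O(\log n)$ bits. The learner is stopped if it exceeds its time bound. So this procedure runs in polynomial time, with negligible sampling error.

**Random bits.** If the $y_t$ are independent fair bits, then $\zeta_t$ is a fair bit independent of the past and of $A_t$. Thus $U$ has mean zero and variance at most $T$. The distinguisher answers "pseudorandom" with probability $o(1)$.

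**Pseudorandom bits.** Now let $y_t=\mathsf P(\sigma_{S_t})$, and fix $\sigma$. Given $V_t$, $A_t$ and the past, $\zeta_t$ has mean $\mu(u_t)$. The simulated conversion probability therefore agrees with (11), except when $u_t\notin Z$ and $A_t=b_t$.

In that case the two probabilities differ by at most $\nu\Delta$, and the simulated one lies between $\Omega(\nu)$ and $1/2$. Their relative entropy is $O(\nu\Delta^2)$. Consider the transcript of contexts, actions and reports. By the chain rule, the relative entropy of its true law with respect to its simulated law is
$$O(\nu\Delta^2)\cdot O(\bar R/\nu)=o(1),$$
uniformly in $\sigma$. By the inequalities of Markov and Pinsker, the simulated learner makes $o(T)$ suboptimal plays with probability $1-o(1)$.

With probability $1-o(1)$, the seed has a fraction $1/2+o(1)$ of ones, and at least $(2^{-k}-o(1))T$ rounds have $u_t\in Z$. In all such rounds $\zeta_t=0$. Hence $U$ is at least the number of these rounds minus the number of suboptimal plays. The distinguisher answers "pseudorandom" with probability $1-o(1)$, contradicting Assumption 1. ∎

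## Appendix C: A Direct Construction of the Base Learner

We prove (6) with right side $O(\sqrt d\log(en))$, using density updates in the style of Paes Leme et al. (2022). Consequently Theorem 2 holds without Sakaue's theorem, at the price of a factor $\log(eT)$ on $K_m$.

Let $\varphi(r)=r-|r|/11$ and $\eta=c_0\sqrt d$, for a small universal $c_0>0$. Let $x_j$ be the mean of the density on $\mathbb B$ proportional to
$$\Phi_j(x)=\exp\Big(-\frac d2\|x\|^2+\eta\sum_{i<j}\varphi(\langle v_i,x-x_i\rangle)\Big).$$
Steps with $v_j=0$ change nothing, so assume $v_j\neq0$. Since $\varphi$ is concave, the density is $d$-strongly log-concave. Under it, $\Xi=\langle v_j,x-x_j\rangle$ is centered and log-concave. By the Brascamp–Lieb inequality, its variance $\varsigma^2$ is at most $9/d$.

Borell's lemma gives a universal $c>0$ such that $\mathbb E|\Xi|\ge c\varsigma$ and $\mathbb Ee^{c|\Xi|/\varsigma}\le2$. Since $\eta\varsigma\le3c_0$, for small enough $c_0$ we have
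$$\mathbb Ee^{\eta\varphi(\Xi)}\le1-c\eta\varsigma/11+O(\eta^2\varsigma^2)\le1 .$$
Thus $\int_{\mathbb B}\Phi_j$ never increases, and it stays at most $\mathrm{vol}(\mathbb B)$.

Restrict the final integral to $(1-1/n)\theta+\mathbb B/n\subset\mathbb B$. This set has volume $n^{-d}\mathrm{vol}(\mathbb B)$. On it, the sum in the exponent differs from its value at $\theta$ by less than $7$. Therefore
$$\sum_j\varphi(r_j)\le7+\frac{d/2+d\log n}\eta=O\big(\sqrt d\log(en)\big).\qquad∎$$
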